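# Inverse subsumption with sparse bottom theories

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto, Inoue and Iwanuma proved that generalization under entailment can be replaced by generalization under subsumption from a single bottom theory. That theory can be exponential both in the number $f$ of non-unit clauses of the ground bridge theory $F$ and in the number $n$ of complementary pairs in the finite induction field. We show that its clauses can be ordered so that, for every $m\ge2$, a ground theory with at most $m$ clauses in the field entails $\neg F$ exactly when it subsumes an initial segment of bounded length. For fixed $m$, this length is $O(f^m+f^{m-2}\log n)$. The segment yields precisely the hypotheses for which at most $m$ ground instances in the field entail $\neg F$. The bound is worst-case optimal up to a constant factor, and our bound for variable $m$ is optimal up to $2^{O(m)}$. For fixed $m$, a theory of this size is computable in polynomial time if $F$ is Horn, and with a satisfiability oracle in general. Finally, for fixed $m$ and a fixed signature, flattening lets us replace the induction field by a bound $s$ on the size of ground atoms. The resulting bottom theory has polynomial total size, whereas the original one can be doubly exponential in $s$.

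**Keywords** Inverse subsumption · Bottom theory · Explanatory induction · Universal sets · Inductive logic programming

## 1 Introduction

In explanatory induction, a learner receives a background theory $B$ and examples $E$, and looks for a theory $H$ that is consistent with $B$ and satisfies $B\wedge H\models E$. Methods based on inverse entailment (Muggleton 1995; Yamamoto 2003; Inoue 2004) split this task by means of a ground *bridge theory* $F$:

$$B\wedge\neg E\models F,\qquad H\models\neg F. \tag{1}$$

The second relation is hard to invert directly. Yamamoto et al. (2012) reduced it to subsumption. They fix a finite set of ground literals, called an *induction field*, add to $F$ one tautology for each complementary pair in the field, and convert the negation of the result into a clausal theory. We call this theory the *bottom theory* and write it as $Bot$. Their Main Theorem states that $H$ subsumes $Bot$ whenever ground instances of $H$ within the field entail $\neg F$.

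The cost of this reduction is the size of $Bot$. If $F$ is satisfiable, each complementary pair on an atom outside $F$ doubles that size. Even without tautologies, $f$ binary clauses on disjoint atoms give $2^f$ bottom clauses. Yamamoto et al. name the cost of fields with many complementary pairs as a problem for future work.

This paper shows that the exponent can be made to depend on the hypothesis instead of the field and the bridge theory. Let $F$ have at most $f\ge1$ non-unit clauses, and let the field have at most $n\ge2$ complementary pairs. We prove the following.

1. There is a single ordering of $Bot$ such that, for every $m\ge2$, its first
$$O\!\left(2^m\left(m^3\binom{f+m}{m}+m\binom{f+m-2}{m-2}\log n\right)\right) \tag{2}$$
clauses give a sound and complete subsumption test for ground theories with at most $m$ clauses in the field (Main Theorem). For large $m$ the segment is all of $Bot$, and we recover the earlier theorem.
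2. For fixed $m$, the bound is $O(f^m+f^{m-2}\log n)$, and a suitable subset can be computed without constructing $Bot$. This takes polynomial time with a satisfiability oracle, which is not needed if $F$ is Horn (Theorem 2).
3. For fixed $m$ and a fixed signature, one flattened bottom theory of size polynomial in $s$ and the size of $F$ handles all ground theories with at most $m$ clauses whose atoms have at most $s$ symbols. No induction field has to be supplied (Theorem 3).
4. In the worst case, no bottom theory improves on (2) by more than a factor $2^{O(m)}$, even for ground definite programs (Theorem 4).

For a first-order hypothesis, $m$ counts the ground instances used to entail $\neg F$. The length of the clauses is not restricted.

The starting point is that a bottom theory need not be equivalent to $\neg F$. It is enough that its generalizations with few ground clauses entail $\neg F$.

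*Example 1* Let $B=\emptyset$, $E=\{g\}$ and $F=\{\neg g\}$. Let the field consist of $g$ and all literals on $a_1,a_2,a_3$. Then $Bot$ has eight clauses, one for each choice of signs. Keep only four:

$$\begin{aligned}
&g\vee a_1\vee a_2\vee a_3, &&g\vee a_1\vee\neg a_2\vee\neg a_3,\\
&g\vee\neg a_1\vee a_2\vee\neg a_3, &&g\vee\neg a_1\vee\neg a_2\vee a_3.
\end{aligned}$$

These clauses do not entail $g$. However, the four assignments that falsify them show every pattern on any two of the $a_i$. Hence any two clauses in the field that together subsume all four must entail $g$. The hypothesis $\{a_1,\ a_1\supset g\}$ is such a pair.

The closest precedent is the model-based reasoning of Khardon and Roth (1996). Transferred to our setting, it gives a bound logarithmic in the number of atoms but proportional to the DNF size of $F$, which can be exponential in $f$. For fixed $m$, we replace that dependence by a polynomial in $f$ and determine its exact order.

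Section 2 fixes the notation. Section 3 proves the Main Theorem, and Sect. 4 removes the induction field. Section 5 gives the lower bound and discusses earlier work, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Preliminaries

We work in first-order logic without equality. Clauses are finite sets of literals, and clausal theories are finite sets of clauses. For clauses, $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. For theories, $H\succeq T$ means that each clause of $T$ is subsumed by some clause of $H$.

We write $\bar\ell$ for the complement of a literal $\ell$. A set of ground literals is *consistent* if it has no complementary pair. An *assignment* gives a truth value to each ground atom. If $u$ is an assignment and $J$ is consistent, then $u[J]$ makes every literal of $J$ true and agrees with $u$ on all other atoms. The *size* of an expression is its number of symbol occurrences, and $\|F\|$ is the size of $F$. We write $\log$ for $\log_2$.

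### 2.2 Hypothesis finding based on inverse subsumption

We use the setting of Yamamoto et al. (2012). A *bridge theory* wrt $B$ and $E$ is a ground clausal theory $F$ with $B\wedge\neg E\models F$. An *induction field* $\mathcal I_H=\langle\mathbf L\rangle$ is given by a finite set $\mathbf L$ of ground literals. A ground theory *belongs to* $\mathcal I_H$ if all its literals lie in $\mathbf L$. The set $Taut(\mathcal I_H)$ consists of the clauses $A\vee\neg A$ with $A,\neg A\in\mathbf L$.

Throughout, the integer $f\ge1$ bounds the number of clauses of $F$ with two or more literals, and the integer $n\ge2$ bounds $|Taut(\mathcal I_H)|$. We put

$$K_j=\binom{f+j}{j}.$$

For a ground theory $\Gamma$, consider the clauses that contain the complement of some literal from each clause of $\Gamma$. The inclusion-minimal ones form the *minimal complement* $M(\Gamma)$ (Yamamoto et al. 2012, Lemma 5). The operator $\tau$ deletes tautologies.

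**Definition 1** (Bottom theory) The *bottom theory* of $F$ and $\mathcal I_H$ is $Bot=\tau(M(F\cup Taut(\mathcal I_H)))$.

Part (a) of the next lemma is the ground form of the Main Theorem of Yamamoto et al. (2012). We include a short proof.

**Lemma 1**

(a) *If a ground theory $G$ belongs to $\mathcal I_H$ and $G\models\neg F$, then $G\succeq Bot$.*

(b) *For each assignment $\alpha$ satisfying $F$, there is a clause $D_\alpha\in Bot$ that is false in $\alpha$. It is computable in polynomial time from the values of $\alpha$ on the atoms of $F$ and $\mathbf L$.*

*Proof* (a) Let $D\in Bot$ and put $J=\{\bar\ell:\ell\in D\}\cup(\mathbf L\setminus D)$. The first part of $J$ is consistent because $D$ is not a tautology. The second is consistent because $D$ contains a literal from each complementary pair in $\mathbf L$. A conflict between the parts would require a literal both inside and outside $D$. So some assignment makes all of $J$ true. It satisfies $F$, and hence falsifies a clause $C\in G$. Then $C$ avoids $\mathbf L\setminus D$, which gives $C\subseteq D$.

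(b) Choose a true literal from each clause of $F\cup Taut(\mathcal I_H)$ and collect the complements. Delete literals one at a time until the result lies in $M(F\cup Taut(\mathcal I_H))$. The result is false in $\alpha$, so it is not a tautology. □

**Definition 2** (Witness, exactness) An *$m$-witness* of a clausal theory $H$ is a set of at most $m$ ground instances of clauses of $H$ that belongs to $\mathcal I_H$ and entails $\neg F$. A clausal theory $T$ is *$m$-exact* if

$$G\models\neg F\iff G\succeq T \tag{3}$$

for every ground theory $G$ that belongs to $\mathcal I_H$ and has at most $m$ clauses.

Every hypothesis covered by the theorem of Yamamoto et al. has an $m$-witness for some $m$. By (1), any $H$ with a witness satisfies $B\wedge H\models E$. As in their procedure, the consistency of $B\wedge H$ is a separate condition.

### 2.3 Universal families and set pairs

A family of assignments is *$k$-universal* for a set $\Lambda$ of ground literals if each consistent subset of $\Lambda$ with at most $k$ elements is made true by some member. The following lemma is standard (Kleitman and Spencer 1973; Naor et al. 1995).

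**Lemma 2** *Let $\Lambda$ be finite, with at most $v\ge2$ complementary pairs. Then $\Lambda$ has a $k$-universal family of size $1$ if $k=0$, at most $2$ if $k=1$, and $O(k2^k\log v)$ for all $k\ge1$. For fixed $k$, a family of size $O(\log v)$ can be constructed deterministically in polynomial time.*

*Proof* Make true every literal of $\Lambda$ whose complement is not in $\Lambda$. At most $v$ atoms remain. Constant assignments to them settle the cases $k\le1$.

In general, at most $(2v+1)^k$ consistent sets on these atoms must be made true. Each is missed by $R$ independent uniform assignments with probability at most $e^{-R/2^k}$. Hence any $R>k2^k\ln(2v+1)$ suffices. The deterministic construction is that of Naor et al. (1995). □

**Lemma 3** (Bollobás 1965) *Let $X_1,\dots,X_t$ be sets of size at most $a$, and $Y_1,\dots,Y_t$ sets of size at most $b$. If $X_i\cap Y_k=\emptyset$ holds exactly when $i=k$, then $t\le\binom{a+b}{b}$.*

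## 3 Inverse subsumption with sparse bottom theories

### 3.1 Properties of covers

**Definition 3** (Request, cover) A *request* is a set $Q\subseteq\mathbf L$ whose literals are all true in some model of $F$. An *$m$-cover* is a set of assignments satisfying $F$ such that each request with at most $m$ literals is made true by one of them.

Subsets of requests are requests.

**Lemma 4** *Let $\mathcal A$ be an $m$-cover.*

(a) *If a ground theory $G$ belongs to $\mathcal I_H$, has at most $m$ clauses and does not entail $\neg F$, then some $\alpha\in\mathcal A$ satisfies $G$.*

(b) *Every $T$ with $\{D_\alpha:\alpha\in\mathcal A\}\subseteq T\subseteq Bot$ is $m$-exact.*

*Proof* For (a), take a model of $F\wedge G$ and choose a true literal from each clause of $G$. These literals form a request of size at most $m$, which some $\alpha\in\mathcal A$ makes true.

For (b), the forward implication in (3) is Lemma 1(a). If $G\not\models\neg F$, take $\alpha$ from (a). Every clause of $G$ is true in $\alpha$, so none is contained in $D_\alpha$. □

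It remains to find small covers. If $F$ is unsatisfiable, the empty set is a cover. We therefore assume in the constructions below that $F$ is satisfiable. Let $U$ be the set of literals in the unit clauses of $F$.

**Definition 4** (Support) A *support* is a set $S$ of at most $f$ literals occurring in $F$ such that $S\cup U$ is consistent and meets every clause of $F$. A request $Q$ *fits* $S$ if no literal of $S$ has its complement in $Q$. For an assignment $u$, we write $u_S=u[S\cup U]$.

**Lemma 5** *Every request fits some support. For every support $S$ and assignment $u$, the assignment $u_S$ satisfies $F$. If a request $Q$ fits $S$ and $u$ makes $Q$ true, then so does $u_S$.*

*Proof* Given a request, take a model of $F$ that makes it true, and choose a true literal from each non-unit clause of $F$. This gives a support that the request fits. The second claim holds because $S\cup U$ meets every clause. For the third, $Q$ has no conflict with $S$ by assumption, and none with $U$ because it is a request. □

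Choose for each request $\sigma$ a support $S(\sigma)$ that it fits. Define $\mathcal N_0=\{\emptyset\}$, and let $\mathcal N_{j+1}$ consist of the requests of the form

$$\sigma\cup\{\bar\ell\}\qquad(\sigma\in\mathcal N_j,\ \ell\in S(\sigma)).$$

Then $|\mathcal N_j|\le f^j$. Since $\sigma$ fits $S(\sigma)$, every member of $\mathcal N_j$ has exactly $j$ literals. All their atoms occur in $F$.

**Lemma 6**

(a) *For every request $Q$, there are $j\le|Q|$ and $\sigma\in\mathcal N_j$ such that $\sigma\subseteq Q$ and $Q$ fits $S(\sigma)$.*

(b) *If $\mathcal W_k$ is $k$-universal for $\mathbf L$ for each $k\le m$, then*
$$\mathcal A=\{(u[\sigma])_{S(\sigma)}:\ 0\le j\le m,\ \sigma\in\mathcal N_j,\ u\in\mathcal W_{m-j}\} \tag{4}$$
*is an $m$-cover with at most $\sum_{j=0}^m f^j|\mathcal W_{m-j}|$ members.*

*Proof* (a) Take the largest $j$ for which $Q$ contains some $\sigma\in\mathcal N_j$. If $\bar\ell\in Q$ for some $\ell\in S(\sigma)$, then $\sigma\cup\{\bar\ell\}$ is a subset of $Q$ and lies in $\mathcal N_{j+1}$. This contradicts the choice of $j$.

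(b) Let $Q$ be a request with $|Q|\le m$, and take $j$ and $\sigma$ from (a). Some $u\in\mathcal W_{m-j}$ makes $Q\setminus\sigma$ true. Since $Q$ is consistent, $u[\sigma]$ makes $Q$ true. Lemma 5 now applies. □

For fixed $m$, Lemmas 2 and 6 give a cover of size $O(f^m+f^{m-2}\log n)$. The last two levels carry no logarithm, because they need only $0$-universal and $1$-universal families. When $m$ grows, $f^m$ can exceed $K_m$ by a factor close to $m!$. The next theorem removes this loss.

**Theorem 1** *There is an absolute constant $c$ such that, for all $F$, $\mathcal I_H$ and $m\ge2$, there is an $m$-cover with at most*
$$N(m)=c\,2^m\bigl(m^3K_m+mK_{m-2}\log n\bigr)$$
*members.*

*Proof* See Appendix A. □

### 3.2 Generalization with sparse bottom theories

An $m$-exact theory may be weaker than $\neg F$, so it cannot be generalized freely. We first merge its clauses into at most $m$ clauses.

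**Definition 5** Let $T$ be a ground clausal theory. A clausal theory $H$ is *derived from $T$ with $m$ blocks* if it can be obtained in the following way.

Step 1. Partition $T$ into at most $m$ nonempty blocks.

Step 2. For each block, form the clause consisting of the literals of $\mathbf L$ common to all its members. Let $G$ be the set of these clauses.

Step 3. Choose $H$ with $H\succeq G$.

**Main Theorem** *Let $F$ be a bridge theory wrt $B$ and $E$ with at most $f\ge1$ non-unit clauses, and let $\mathcal I_H$ be an induction field with at most $n\ge2$ complementary pairs. The clauses of $Bot$ can be listed as $D_1,D_2,\dots$ so that, for every $m\ge2$, the segment $Bot_m=\{D_i:i\le2N(m)\}$ has the following properties.*

(a) *$Bot_m$ is $m$-exact.*

(b) *A clausal theory $H$ is derived from $Bot_m$ with $m$ blocks if and only if it has an $m$-witness. In particular, every derived $H$ satisfies $B\wedge H\models E$.*

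*Proof of Main Theorem* For each $k\ge2$, let $\mathcal A_k$ be a $k$-cover given by Theorem 1. List the clauses $D_\alpha$ for $\alpha\in\mathcal A_2$, then those for $\alpha\in\mathcal A_3$, and so on, omitting repetitions. Since $Bot$ is finite, the list eventually stops growing. Append any remaining clauses of $Bot$.

The sequence $K_j$ is nondecreasing, so $N(k+1)\ge2N(k)$. Hence $\sum_{k=2}^mN(k)\le2N(m)$, and $Bot_m$ contains $D_\alpha$ for every $\alpha\in\mathcal A_m$. Lemma 4(b) gives (a). Part (b) follows from (a) and the next lemma. □

**Lemma 7** *Let $T$ be ground and $m$-exact. Then $H$ is derived from $T$ with $m$ blocks if and only if $H$ has an $m$-witness.*

*Proof* Suppose that $H$ is derived through $G$. Then $G$ belongs to $\mathcal I_H$, has at most $m$ clauses and subsumes $T$. Thus $G\models\neg F$. Each clause of $G$ contains an instance of a clause of $H$. Choosing one such instance per clause gives an $m$-witness.

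Conversely, let $H_g$ be an $m$-witness. By exactness, $H_g\succeq T$. Assign to each $D\in T$ a clause of $H_g$ contained in $D$, and group the members of $T$ by their assigned clause. This gives at most $m$ blocks. The clause formed from a block in Step 2 contains the clause assigned to that block. Therefore $H\succeq H_g\succeq G$. □

The Main Theorem is an existence statement. For fixed $m$, the same order of size is achieved by an algorithm. A *solver call* takes $F$ together with at most $m$ ground unit clauses, and returns a model or reports that there is none.

**Theorem 2** *Fix $m\ge2$. An $m$-exact subset of $Bot$ with $O(f^m+f^{m-2}\log n)$ clauses can be computed from $F$ and $\mathbf L$ in deterministic polynomial time with $O(f^m)$ solver calls. If $F$ is Horn, or has at most two literals per clause, the whole computation takes polynomial time.*

*Proof* Return the empty theory if $F$ is unsatisfiable. Otherwise build $\mathcal N_0,\dots,\mathcal N_m$. For each candidate $\sigma\subseteq\mathbf L$, one solver call decides whether it is a request. If it is, the returned model supplies $S(\sigma)$ as in Lemma 5. Form the cover (4) from the families of Lemma 2, and output the clauses $D_\alpha$. Lemmas 4 and 6 give exactness and the size bound. Both special classes are closed under adding unit clauses and have polynomial-time satisfiability algorithms. □

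Some satisfiability testing is unavoidable. Taking $G=\emptyset$ in (3) shows that an $m$-exact theory is empty exactly when $F$ is unsatisfiable.

### 3.3 An example

*Example 2* We enlarge the field in a recursive example of Yamamoto et al. (2012, Example 6). Write $p_i$ for $p(h^i(a))$. Let $B=\{p_0\}$, $E=\{p_2\}$ and $F=\{p_0,\neg p_2\}$, and let $\mathbf L$ consist of all literals on $p_0,\dots,p_k$, where $k\ge2$. Then $Bot$ has $2^{k-1}$ clauses, while $O(\log k)$ of them form a $2$-exact theory.

For $k=4$, put $C=\neg p_0\vee p_2$. As in Example 1, the following theory is $2$-exact:

$$\begin{aligned}
&C\vee p_1\vee p_3\vee p_4, &&C\vee p_1\vee\neg p_3\vee\neg p_4,\\
&C\vee\neg p_1\vee p_3\vee\neg p_4, &&C\vee\neg p_1\vee\neg p_3\vee p_4.
\end{aligned}$$

Taking the two rows as blocks gives $G=\{C\vee p_1,\ C\vee\neg p_1\}$. The recursive clause $p(X)\supset p(h(X))$ subsumes both members of $G$, so it is derived with two blocks.

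## 4 Inverse subsumption without induction fields

A learner may not know which intermediate atoms a hypothesis needs. It is then natural to allow the set $\mathbf L_s$ of all ground literals whose atoms have size at most $s$.

With one unary predicate, one constant and two unary function symbols, there are $2^{s-2}$ ground atoms of size $s$. For satisfiable $F$, the theory $Bot$ then has at least $2^{2^{s-2}-\|F\|}$ clauses. For fixed $m$, the Main Theorem reduces their number to $O(f^m+f^{m-2}s)$, but each clause is still exponentially long. We shorten the clauses by flattening (Rouveirol 1994).

Let $\Sigma$ be a finite signature. For each function symbol $h$ of arity $k\ge0$, introduce a new predicate $R_h$ of arity $k+1$.

**Definition 6** (Flattening) Let $C$ be a clause over $\Sigma$. Take a new variable $V_t$ for each non-variable subterm $t$ in $C$, and put $V_X=X$ for variables $X$. The clause $flat(C)$ is obtained by replacing each argument $t$ of each literal by $V_t$, and adding the literal $\neg R_h(V_{t_1},\dots,V_{t_k},V_t)$ for each subterm $t=h(t_1,\dots,t_k)$ in $C$. Theories are flattened clause by clause.

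**Definition 7** (Diagram clause) Let $\mathfrak A$ be a finite $\Sigma$-structure, and treat its elements as constants. The clause $Diag(\mathfrak A)$ consists of all literals $\neg R_h(\mathbf d,h^{\mathfrak A}(\mathbf d))$, together with all literals $p(\mathbf d)$ and $\neg p(\mathbf d)$ that are false in $\mathfrak A$. Here $h$ and $p$ range over the function and predicate symbols of $\Sigma$, and $\mathbf d$ over tuples of elements.

**Lemma 8** *A clause $C$ is false in $\mathfrak A$ if and only if $flat(C)\succeq Diag(\mathfrak A)$.*

*Proof* Only substitutions $\theta$ that send the variables of $flat(C)$ to elements need be considered. By induction on terms, $\theta$ maps all the $R_h$-literals into $Diag(\mathfrak A)$ exactly when each $V_t\theta$ is the value of $t$ under the valuation $X\mapsto X\theta$. In that case, it maps the other literals into $Diag(\mathfrak A)$ exactly when this valuation falsifies every literal of $C$. □

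**Theorem 3** *Fix $m\ge2$ and a finite signature $\Sigma$. Given a ground theory $F$ over $\Sigma$ and an integer $s\ge1$, one can compute a ground function-free theory $T^\flat$ with $O(f^m+f^{m-2}s)$ clauses and the following properties.*

(a) *Every clausal theory $H$ over $\Sigma$ with $H\models\neg F$ satisfies $flat(H)\succeq T^\flat$.*

(b) *If $G$ is a ground theory over $\Sigma$ with at most $m$ clauses and atoms of size at most $s$, then $flat(G)\succeq T^\flat$ implies $G\models\neg F$.*

*The computation is deterministic, makes $O(f^m)$ solver calls, and otherwise takes time polynomial in $\|F\|+s$. In particular, the total size of $T^\flat$ is polynomial in $\|F\|+s$.*

*Proof* See Appendix B. □

To use $T^\flat$, choose $G$ as in (b) with $flat(G)\succeq T^\flat$, and then choose $H\succeq G$. Every resulting $H$ entails $\neg F$. Conversely, suppose that $\Sigma$ has a constant and $H\models\neg F$. By Herbrand's theorem and (a), $H$ is obtained for some $m$ and $s$.

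Groundness in (b) cannot be dropped by any algorithm that accepts arbitrary finite signatures. Indeed, take $H=\{C\}$ and let $F$ be the Skolemized negation of a clause $D$. Such an algorithm would decide $C\models D$, which is undecidable (Schmidt-Schauß 1988).

## 5 Further topics and related work

### 5.1 Optimality of the bounds

The following lower bound applies to arbitrary bottom theories, including non-ground ones. It uses only definite programs, so consistency with $B$ is automatic.

**Theorem 4** *Let $f\ge1$, $n\ge2$ and $m\ge2$. There are a ground definite program $B$ with at most $f$ clauses, an example $E=\{g\}$, and an induction field with $n$ complementary pairs such that the following holds for $F=B\cup\{\neg g\}$. If a clausal theory $T$ satisfies (3) for all ground definite programs $G$ in the field with at most $m$ clauses, then*

$$|T|\ \ge\ \frac{K_m+K_{m-2}\log n}{2\cdot11^m}\qquad\text{and}\qquad|T|\ \ge\ 2^{\min(m,n)}.$$

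*The same holds if $G\succeq T$ is replaced by $flat(G)\succeq T$ in (3).*

*Proof* See Appendix C. □

By the first inequality, the Main Theorem is optimal up to a factor $2^{O(m)}$ for all $f$, $n$ and $m$. For fixed $m$, the worst-case size of a smallest $m$-exact theory is therefore

$$\Theta\bigl(f^m+f^{m-2}\log n\bigr).$$

The second inequality shows why the parameter $m$ is needed: a theory that is exact for all $m$ at once can require $2^n$ clauses.

The number of clauses in Theorem 3 is also worst-case optimal, up to a constant factor, for the four-symbol signature at the start of Sect. 4 and $s\ge\log(f+m)+5$. The instance in Appendix C uses at most $n+4(f+m)$ atoms, so it can be written with atoms of size $s$ when $n=2^{s-3}$.

### 5.2 Comparison with earlier methods

The bottom clause of Progol (Muggleton 1995) and the residue procedure (Yamamoto 2003) both bound a subsumption search. For a given bridge theory, both can miss hypotheses such as the one in Example 2. Idestam-Almquist (1995) reduced a form of implication between clauses to subsumption by expanding a clause through case distinctions. The tautologies of Yamamoto et al. (2012) play a similar role for clausal theories. Both constructions preserve logical equivalence, which our sparse theories give up.

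Toth (2014) showed that Imparo (Kimber et al. 2009) is complete by inverse subsumption for definite programs and ground atomic examples. There the subsumed theory may depend on the hypothesis. Here one theory serves all hypotheses with an $m$-witness, including non-Horn ones.

Khardon and Roth (1996), building on Bshouty (1995), answer $m$-CNF queries to a propositional knowledge base by testing them on selected models. The negation of a ground theory with $m$ clauses is such a query, so the principle behind Lemma 4 and the use of universal families come from their work. Their bound is the size of a universal family times the DNF size of $F$. It can be smaller than ours when $F$ has a short DNF. However, $f$ clauses of length $w$ on disjoint atoms have DNF size $w^f$, while our bound does not depend on $w$ and is polynomial in $f$ for fixed $m$. In software testing, covers are known as constrained covering arrays (Wu et al. 2019). We know of no earlier statement of the bounds in Theorems 1 and 4 in either area.

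Several other tools are borrowed. The branching in Lemma 6 and the use of Lemma 3 come from the theory of representative families (Monien 1985; Fomin et al. 2016). Random sampling followed by repair is a standard way to build covering arrays (Sarkar and Colbourn 2017). Appendix B uses the fingerprints of Karp and Rabin (1987). Appendix C combines a sequential at-most-one encoding (Sinz 2005) with the usual distinct-columns argument for covering arrays.

## 6 Conclusion and future work

We have strengthened the completeness theorem for inverse subsumption by determining how much of the bottom theory is needed. For hypotheses witnessed by a fixed number $m\ge2$ of ground instances, the worst-case answer is $\Theta(f^m+f^{m-2}\log n)$ clauses. For fixed $m$ and a fixed signature, flattening gives a bottom theory of polynomial total size with no induction field.

Three questions remain. The upper and lower bounds differ by a factor $2^{O(m)}$ when $m$ varies. Our algorithms are analysed only for fixed $m$. Finally, we have bounded the starting point of the search, and have not studied how to find the best hypothesis above it efficiently.

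## Appendix A: Proof of Theorem 1

We may assume that $F$ is satisfiable. All constants hidden by $O(\cdot)$ in this appendix are absolute.

**Lemma 9** *For each $j\ge0$, there is a family $\mathcal S_j$ of at most $K_j$ supports such that every request with at most $j$ literals fits one of them.*

*Proof* By Lemma 5, the finite family of all supports has the fitting property. Take an inclusion-minimal subfamily $\{S_1,\dots,S_t\}$ with this property. By minimality, for each $i$ there is a request $Q_i$ of size at most $j$ that fits $S_i$ and no other member. Put $Y_i=\{\bar\ell:\ell\in Q_i\}$. Then $S_i\cap Y_k=\emptyset$ exactly when $i=k$. Lemma 3 gives $t\le K_j$. □

*Proof of Theorem 1* We divide the requests with at most $m$ literals into three types and cover each type separately.

*Type 1: requests that fit a member of $\mathcal S_{m-2}$.* Take all $u_S$ with $S\in\mathcal S_{m-2}$ and $u$ in an $m$-universal family for $\mathbf L$. By Lemma 5, these models cover Type 1. By Lemma 2, their number is $O(m2^mK_{m-2}\log n)$.

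*Type 2: other requests that fit a member of $\mathcal S_{m-1}$.* Let $X$ be the set of atoms occurring in members of $\mathcal S_{m-2}$. Then

$$|X|\le fK_{m-2}\le(f+m)^{m-1}.$$

Let $Q$ be of Type 2, and let $Q_X$ consist of its literals on $X$. If $|Q_X|\le m-2$, then $Q_X$ fits some member of $\mathcal S_{m-2}$. All atoms of that member lie in $X$, so $Q$ fits it too. This is a contradiction. Hence $Q$ has at most one literal whose atom is outside $X$.

Take an $m$-universal family for the set of all literals on $X$. Extend each member from $X$ in two ways, with all other atoms true or with all other atoms false. The resulting family has $O(m^22^m\log(f+m))$ members, and each request of Type 2 is made true by one of them.

Take all $u_S$ with $u$ in this family and $S\in\mathcal S_{m-1}$. By Lemma 5, these models cover Type 2. Since $K_{m-1}=K_m\,m/(f+m)$, their number is

$$O\!\left(m^32^mK_m\,\frac{\log(f+m)}{f+m}\right)=O(m^32^mK_m).$$

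*Type 3: all remaining requests.* These fit no member of $\mathcal S_{m-1}$. Construct the sets $\mathcal N_j$ with $S(\sigma)\in\mathcal S_{m-1}$ whenever $|\sigma|\le m-1$. For $Q$ of Type 3, Lemma 6(a) can then hold only with $j=m$, and so $Q\in\mathcal N_m$. There are therefore at most $f^m$ requests of Type 3.

Choose $u$ uniformly at random on the atoms of $\mathbf L$, with other atoms false. Independently choose $S$ uniformly from $\mathcal S_m$. By Lemmas 5 and 9, a given request of Type 3 is true in $u_S$ with probability at least $1/(2^mK_m)$. After $R=\lceil2^mK_m\ln(m!)\rceil$ independent trials, the expected number of uncovered requests of Type 3 is at most

$$f^m\exp\!\left(-\frac{R}{2^mK_m}\right)\le\frac{f^m}{m!}\le K_m.$$

Fix an outcome with at most $K_m$ uncovered requests, and add one model of $F$ for each. This covers Type 3 with at most $R+K_m=O(m^22^mK_m)$ models.

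The union of the three families is an $m$-cover of the required size. □

## Appendix B: Proof of Theorem 3

In this appendix, constants may depend on $m$ and $\Sigma$. Put $b=|\Sigma|+1$ and number the symbols of $\Sigma$ from $1$ to $b-1$. Write ground terms and atoms as words in prefix notation. For a word $x$, let $\nu(x)$ be the integer whose base-$b$ digits are the symbols of $x$. Distinct atoms have distinct codes, and atoms of size at most $s$ have codes below $b^s$.

Call an assignment *modular* if it has the form $A\mapsto w(\nu(A)\bmod q)$ for a prime $q$ and a function $w:\mathbb Z_q\to\{0,1\}$.

**Lemma 10** *The set $\mathbf L_s$ has an $m$-universal family of $O(s)$ modular assignments, each with $q=O(s)$. Their descriptions $(q,w)$ are computable in time polynomial in $s$.*

*Proof* Chebyshev's estimates state that $\sum_{q\le z}\ln q=\Theta(z)$ for $z\ge2$, where $q$ ranges over primes. Let $z$ be the least integer for which the product of the primes up to $z$ is at least $b^{m^2s}$. Then $z=O(s)$.

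For each prime $q\le z$, Lemma 2 gives $O(\log q)$ functions $w:\mathbb Z_q\to\{0,1\}$ that realize every pattern on every set of at most $m$ points. The total number of pairs $(q,w)$ is $O(\sum_{q\le z}\log q)=O(s)$.

Consider a consistent set of at most $m$ literals from $\mathbf L_s$. Its atoms are distinct. The product of the absolute pairwise differences of their codes is a positive integer below $b^{m^2s}$, so some prime $q\le z$ does not divide it. The codes are distinct modulo this $q$, and one of the functions $w$ gives the required truth values. □

**Lemma 11** *Let $\alpha$ agree with a modular assignment $(q,w)$ on all atoms that do not occur in $F$. There is a $\Sigma$-structure $\mathfrak A_\alpha$ with at most $\|F\|+q^2$ elements in which every ground atom $A$ has the value $\alpha(A)$. Given $(q,w)$ and the values of $\alpha$ on the atoms of $F$, it is computable in time polynomial in $\|F\|+q$.*

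*Proof* For a word $x$, let $\varphi(x)=(\nu(x),b^{|x|})\bmod q$. On $\mathbb Z_q^2$ define

$$(i,j)\circ(i',j')=(ij'+i',\ jj').$$

This operation is associative, and $\varphi(xy)=\varphi(x)\circ\varphi(y)$.

Let $Sub(F)$ be the set of terms occurring in $F$, including subterms. The domain of $\mathfrak A_\alpha$ is the disjoint union of $Sub(F)$ and $\mathbb Z_q^2$. Put $\varphi(d)=d$ for $d\in\mathbb Z_q^2$. For a symbol $h$ of arity $k$ and elements $d_1,\dots,d_k$, let

$$\pi=\varphi(h)\circ\varphi(d_1)\circ\dots\circ\varphi(d_k).$$

Interpret $h$ on these elements as follows.

- Suppose that $h$ is a function symbol. If all $d_i$ are terms and $h(d_1,\dots,d_k)\in Sub(F)$, the value is that term. Otherwise it is $\pi$.
- Suppose that $h$ is a predicate symbol. If all $d_i$ are terms and the atom $h(d_1,\dots,d_k)$ occurs in $F$, the value is given by $\alpha$. Otherwise it is $w$ applied to the first coordinate of $\pi$.

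The set $Sub(F)$ is closed under subterms. By induction, a ground term $t$ therefore denotes $t$ if $t\in Sub(F)$, and $\varphi(t)$ otherwise. Hence an atom $A$ of $F$ receives the value $\alpha(A)$. Any other ground atom $A$ receives $w(\nu(A)\bmod q)$, which is also $\alpha(A)$. All tables have polynomial size because $\Sigma$ is fixed. □

*Proof of Theorem 3* If $F$ is unsatisfiable, return $T^\flat=\emptyset$. Otherwise apply Lemma 6(b) with $\mathbf L=\mathbf L_s$. Use the family of Lemma 10 for $\mathcal W_2,\dots,\mathcal W_m$. For $\mathcal W_0$ and $\mathcal W_1$, use the two constant assignments, which are modular with $q=2$. The cover $\mathcal A$ in (4) has $O(f^m+f^{m-2}s)$ members.

The sets $\mathcal N_j$ are built as in Theorem 2. This needs only a membership test for $\mathbf L_s$, so that set is never listed. Each $\alpha\in\mathcal A$ differs from a modular assignment only on atoms of $F$. By Lemma 11, we can compute

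$$T^\flat=\{Diag(\mathfrak A_\alpha):\alpha\in\mathcal A\}$$

within the stated bounds.

For (a), every $\mathfrak A_\alpha$ is a model of $F$. If $H\models\neg F$, then each $\mathfrak A_\alpha$ falsifies some clause of $H$. Lemma 8 gives $flat(H)\succeq T^\flat$.

For (b), suppose that $G\not\models\neg F$. By Lemma 4(a), some $\alpha\in\mathcal A$ satisfies $G$. Since $G$ is ground, it is true in $\mathfrak A_\alpha$. By Lemma 8, no clause of $flat(G)$ subsumes $Diag(\mathfrak A_\alpha)$. □

## Appendix C: Proof of Theorem 4

Put $r=1+\lfloor f/(3m)\rfloor$. We use distinct atoms $g$, $a_1,\dots,a_n$, and $y_{i,j},z_{i,j}$ for $1\le i\le m$ and $1\le j\le r$. Call $\{y_{i,1},\dots,y_{i,r}\}$ the $i$th *group*. For $1\le i\le m$ and $1\le j<r$, the program $B$ contains

$$y_{i,j}\supset z_{i,j+1},\qquad z_{i,j}\supset z_{i,j+1},\qquad z_{i,j+1}\wedge y_{i,j+1}\supset g.$$

It has $3m(r-1)\le f$ clauses. Let $\Lambda$ consist of all $y_{i,j}$, all $a_k$ and all $\neg a_k$, and put $\mathbf L=\Lambda\cup\{g\}$.

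A set $Q\subseteq\Lambda$ is a request if and only if it is consistent and has at most one atom from each group. Indeed, two atoms of one group imply $g$ under $B$. Conversely, given such a $Q$, make exactly the $y$-atoms of $Q$ true, and make $z_{i,j}$ true exactly when $y_{i,j'}\in Q$ for some $j'<j$. Make $g$ false and set the $a_k$ in agreement with $Q$. This satisfies $F$.

For $\ell\in\Lambda$, let $C_\ell$ be the unit clause $\ell$ if $\ell$ is positive, and $a_k\supset g$ if $\ell=\neg a_k$. Each $C_\ell$ is definite, and is equivalent to $\ell$ under $F$. For $D\in T$, put

$$\Lambda_D=\{\ell\in\Lambda:\ C_\ell\not\succeq D\}.$$

In the flattened case, use $flat(C_\ell)$ in this definition. Applying (3) to $G=\{C_\ell:\ell\in Q\}$ shows that, for $Q\subseteq\Lambda$ with $|Q|\le m$,

$$Q\text{ is a request}\iff Q\subseteq\Lambda_D\text{ for some }D\in T. \tag{5}$$

Since $m\ge2$, no $\Lambda_D$ contains a complementary pair or two atoms of one group.

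There are $r^m$ ways to select one atom from each group. By (5), each selection lies in some $\Lambda_D$, and no $\Lambda_D$ contains two different selections. Thus $|T|\ge r^m$. The same argument for the sign patterns on $a_1,\dots,a_{\min(m,n)}$ gives $|T|\ge2^{\min(m,n)}$.

Next let $\sigma$ select one atom from each of the first $m-2$ groups, and put $T_\sigma=\{D\in T:\sigma\subseteq\Lambda_D\}$. These $r^{m-2}$ sets are pairwise disjoint. For $k\ne k'$, the set $\sigma\cup\{a_k,\neg a_{k'}\}$ is a request of size $m$. Hence some $D\in T_\sigma$ has $a_k\in\Lambda_D$ and $a_{k'}\notin\Lambda_D$. The $n$ subsets $\{D\in T_\sigma:a_k\in\Lambda_D\}$ of $T_\sigma$ are therefore distinct, so $|T_\sigma|\ge\log n$. It follows that $|T|\ge r^{m-2}\log n$.

Finally, $f+m\le4mr$. For $0\le j\le m$ this gives

$$K_j\le\frac{(f+m)^j}{j!}\le(4r)^j\,\frac{m^j}{j!}\le(4e)^m\,r^j\le11^m\,r^j.$$

Consequently,

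$$|T|\ \ge\ \frac{r^m+r^{m-2}\log n}{2}\ \ge\ \frac{K_m+K_{m-2}\log n}{2\cdot11^m}.\qquad\square$$
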